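# Optimal Convergence Orders for Zeroth-Order Optimization with Reused Function Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratic model in $d$ variables requires $N=(d+1)(d+2)/2$ function values. Zeroth-order methods often lower this cost by reusing values from earlier steps, which slows their convergence. We determine how much slowdown is unavoidable for strongly convex objectives with Lipschitz Hessians. In two dimensions, the best order of convergence is the golden ratio with three or four new evaluations per step, $\sqrt3$ with five, and $2$ with six or more. In every dimension $d\ge2$, giving up one of the $N$ evaluations lowers the best order from $2$ to $\sqrt3$, and about a quarter of them can then be given up at no further cost. Between about a quarter and a third, the best order is the real root $1.6717\ldots$ of $t^3=t+3$. We give explicit algorithms and matching impossibility results, which hold for all randomized methods with unlimited memory.

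## 1. Introduction

When an objective is available only through its values, curvature is expensive to measure. A gradient estimate takes $d+1$ evaluations, while a Newton step takes $N=(d+1)(d+2)/2$. Values computed at earlier steps are free, so it is tempting to let them supply the difference.

The subspace-based approximate Hessian method (ZO-SAH) of Kim et al. [1] is built on this idea. It keeps two-dimensional subspaces fixed for $T$ steps. In each subspace, the first step uses six values. Later steps use only the three needed for the gradient and fit the Hessian to cached values. Kim et al. report savings in experiments and state a linear convergence rate. A linear rate, however, does not distinguish a cached Hessian from a fresh one.

In this paper, we ask: *if each step makes $q$ new evaluations and all old ones are free, what is the best possible order of convergence?*

We answer this question in the plane for every $q\ge3$, and for the periodic budget of ZO-SAH. Three evaluations give order $\varphi=(1+\sqrt5)/2$, and a fourth adds nothing. A fifth gives $\sqrt3$, because the method can arrange for its error to point along the direction in which it next measures curvature. The same mechanism works in higher dimensions, where we determine the optimal order for all but at most $d$ of the budgets $q\ge N-d(d+1)/6$.

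## 2. Related work

**Interpolation methods.** Fitting quadratics to stored values goes back at least to Winfield [2] and is standard in model-based optimization [3]. In one variable, successive parabolic interpolation has order $1.3247\ldots$ [4]. In two variables, three values per step can be spent on a finite-difference gradient. The sequential secant method then has order $1.4656\ldots$ under a general-position hypothesis [5]. Our first algorithm is an interpolation method whose sample geometry raises this order to $\varphi$.

**Partially refreshed Hessians.** The closest earlier work is by Byrd, Schnabel, and Shultz [6, 7]. They study steps that evaluate the function, the gradient, and part of the Hessian in parallel, and they prove superlinear and multi-step quadratic convergence. Measuring along conjugate directions, as our second algorithm does, also comes from that work. If the Hessian is covered every two steps, the standard error estimate $e_{k+1}=O(e_ke_{k-1})$ gives order $\varphi$. We exceed this order and identify the limit. Other approaches refresh the whole Hessian occasionally [8, 9] or use block quasi-Newton updates [10].

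**Lower bounds.** Brent, Winograd, and Wolfe [11] determined optimal orders for scalar root-finding with memory. Arjevani et al. [12] showed that a $\log\log(1/\epsilon)$ term is necessary for second-order methods. Recent work bounds the global complexity of exact-value methods [13, 14] and of methods with occasional Hessians [15]. These results do not determine the order for a given number of values per step. To our knowledge, the optimal orders below $2$ obtained here are new.

## 3. Preliminaries

**Methods with a budget.** At step $k$, a *$q$-method* chooses a set $X_k\subset\mathbb R^d$ of at most $q$ points and an estimate $x_k$. It then receives the values of $f$ on $X_k$. Its choices are arbitrary Borel functions of a random seed and all values from earlier steps.

**Order of convergence.** Let $x^*$ be the minimizer of $f$. A method *attains order $t$* if, for every admissible $f$, there is almost surely a $c>0$ such that
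$$|x_k-x^*|\le\exp(-ct^k)\quad\text{for all large }k.$$
We write $\rho(d,q)$ for the supremum of the orders attained by $q$-methods. Throughout,
$$d\ge2,\qquad m=\lfloor d/2\rfloor,\qquad j=N-q.$$
Thus $j$ is the number of evaluations saved per step. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

## 4. Reusing evaluations at the optimal order

### 4.1 Three evaluations in a plane

Values and gradients at two points do not determine a quadratic in the plane, since one can add the square of an affine function vanishing at both. Two tight forward-difference stencils are therefore nearly degenerate. We avoid this by making the stencil as wide as the current error bound. One cached step is then enough.

Let $v_1,v_2,v_3$ be unit vectors at mutual angles of $120^\circ$, and let $K$ be a large constant.

**Algorithm 1** (step $k$).

1. Evaluate $f$ at $x_k+r_kv_i$ for $i=1,2,3$.
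2. Let $p_k$ be the quadratic interpolating these values and the three from step $k-1$.
3. Set $x_{k+1}=\arg\min p_k$ and $r_{k+1}=Kr_kr_{k-1}$.

If a step is allowed six evaluations, it uses the points $x_k+2r_kv_i$ in place of the cached ones and sets $r_{k+1}=Kr_k^2$.

### 4.2 Refreshing part of the Hessian

An outdated Hessian entry does little harm if it multiplies only small components of the error. We keep a basis $S=[s_1,\dots,s_d]$ and labels $\ell(u)\in\{0,\dots,L\}$, where $L\in\{0,1,2\}$. A higher label marks a direction in which the error may be larger. A pair $(u,v)$ is *measured* if $\ell(u)+\ell(v)\ge L$, and *skipped* otherwise. For a target order $t$, put $r_k=\exp(-t^k)$.

**Algorithm 2** (step $k$).

1. With $\epsilon=r_k^2$, evaluate $f$ at $x_k$, at every $x_k+\epsilon s_u$, and at $x_k+\epsilon(s_u+s_v)$ for every measured pair with $u\le v$.
2. Let $g_u$ be the first difference quotients. Let $G_{uv}$ be the second difference quotient on measured pairs, and the corresponding entry of the identity matrix on skipped pairs.
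3. Set $x_{k+1}=x_k-SG^{-1}g$ and $H_k=S^{-\top}GS^{-1}$.
4. Apply Gram–Schmidt to the basis in the inner product $H_k$, in order of decreasing label.
5. Replace every label $\ell$ by $L-\ell$.

**Discussion.** The choice $L=0$ is the finite-difference Newton method. For $L=1$, give label $0$ to $m$ directions and label $1$ to the rest. Every step then saves at least $m(m+1)/2$ evaluations. For $L=2$, give each of the labels $0$ and $2$ to $a=\lfloor(d+1)/3\rfloor$ directions, and label $1$ to the rest. Every step then saves
$$\frac{a(a+1)}2+a(d-2a)=\left\lfloor\frac{d(d+1)}6\right\rfloor$$
evaluations.

### 4.3 Convergence analysis

**Assumptions 1 (Objective).** The function $f:\mathbb R^d\to\mathbb R$ satisfies $\mu I\preceq\nabla^2f\preceq C_1I$, and its Hessian is $C_2$-Lipschitz. The constants $0<\mu<C_1$ and $C_2>0$ are known.

**Assumptions 2 (Evaluations).** Function values and arithmetic are exact. The points of one step are chosen simultaneously, so sequential line-search trials count as separate steps.

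**Proposition 1.** *Let $\tau=1.6717\ldots$ be the real root of $t^3=t+3$. Under Assumptions 1 and 2:*

- *(a) If $j\le0$, then $\rho(d,q)=2$.*
- *(b) If $j\ge1$, then $\rho(d,q)\le\sqrt3$. Equality holds if also $j\le m(m+1)/2$.*
- *(c) If $j>m(m+1)/2+d$, then $\rho(d,q)\le\tau$. Equality holds if also $j\le d(d+1)/6$.*
- *(d) If $q\le2d$, then $\rho(d,q)\le\varphi$. Equality holds for $d=2$ and $q\in\{3,4\}$.*

Part (a) is the classical Newton order and is included for comparison. The range of equality in (c) is nonempty for every $d\ge27$.

The next result concerns the budget of ZO-SAH in a single plane. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

**Proposition 2.** *Let $d=2$. If every $T$-th step may use six evaluations and all other steps may use three, then the supremum of attainable orders is $F_{T+2}^{1/T}$.*

**Sketch of proof.** The positive results follow by induction on the errors of Algorithms 1 and 2. For the impossibility results, we add random quadratic bumps on a nested sequence of balls. Any quadratic vanishing on $X_k$ gives a perturbation that the method has not detected. It displaces the minimizer in proportion to its gradient there. The method could make this gradient small if it knew the minimizer when choosing $X_k$, but the undetected perturbations of the previous step prevent this. Counting dimensions gives the four orders. The complete proof is in Appendix A. ∎

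## 5. Illustrative example

The table lists the optimal orders in a plane. Its entries follow from the propositions and are not experimental.

| Evaluations per step | Order per step | Order per evaluation |
|---|---|---|
| 3 | $\varphi\approx1.618$ | 1.174 |
| 4 | $\varphi\approx1.618$ | 1.128 |
| 5 | $\sqrt3\approx1.732$ | 1.116 |
| 6 | $2$ | 1.122 |
| 3, with 6 at every 20th step | $17711^{1/20}\approx1.631$ | 1.168 |

Three evaluations per step is the most efficient of all budgets $q\ge3$. Asymptotically it needs about 28% fewer evaluations than Newton steps, which supports the caching strategy of [1]. Since $F_{T+2}<\varphi^{T+1}$, a periodic refresh never improves the order per evaluation while the plane stays fixed.

## 6. Conclusion

We determined the cost of reusing function evaluations for every budget of at least three in the plane, and on three ranges of budgets in higher dimensions. The results are asymptotic, assume exact values, and concern minimization over a fixed space. They do not address switching between subspaces. We have not determined $\rho(2,1)$, $\rho(2,2)$, or the remaining values for $d\ge3$, including those between the ranges of equality in (b) and (c).

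# Appendix

## A. Convergence analysis

The constants $c,C>0$ may change from line to line. They depend only on $d,q,\mu,C_1,C_2$.

### A.1 Bounds for the two algorithms

In finitely many steps, finite-difference gradient descent finds a point certified to lie within any prescribed distance of $x^*$. Second differences there give $H^*=\nabla^2f(x^*)$ to any prescribed accuracy. Finitely many steps do not affect the order, so we may start with data as accurate as we like.

**Lemma A.1.** *Algorithm 1 attains order $\varphi$. With the budget of Proposition 2, it attains order $F_{T+2}^{1/T}$.*

*Proof.* Start with $r_0$ small, $r_1=Kr_0^2$, and $x_0=x_1$ within $r_1/10$ of $x^*$. Every ratio $r_k/r_{k-1}$ is at most $Kr_0$. We show by induction that $|x_k-x^*|\le r_k/10$.

Let $D(x_k+y)=\alpha+b^\top y+\frac12y^\top Ay$ be any quadratic with $|D|\le\beta r_i^3$ at the three points of step $i$, for $i=k-1,k$. Since the $v_i$ are affinely independent,
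$$|\alpha|+r_k|b|\le C(\beta r_k^3+r_k^2\|A\|).$$
The cached points have $y=r_{k-1}(v_i+w)$ with $|w|\le1/5$. The three vectors $v_i+w$ are uniformly pairwise nonparallel, so a quadratic form is controlled by its values on them. Therefore
$$r_{k-1}^2\|A\|\le C(\beta r_{k-1}^3+|\alpha|+r_{k-1}|b|)\le C(\beta r_{k-1}^3+r_{k-1}r_k\|A\|).$$
When $Kr_0$ is small, the last term can be absorbed. This gives
$$\|A\|\le C\beta r_{k-1},\qquad |b|\le C\beta r_kr_{k-1}.$$

The case $\beta=0$ forces $D=0$, so $p_k$ exists and is unique. Now let $D$ be $p_k$ minus the quadratic Taylor polynomial of $f$ at $x^*$. Then $\beta\le C$. Hence $p_k$ is $\mu/2$-strongly convex and $|\nabla p_k(x^*)|\le Cr_kr_{k-1}$. It follows that $|x_{k+1}-x^*|\le Cr_kr_{k-1}$.

For a six-value step, suppose that $\alpha+b^\top y+\frac12y^\top Ay$ vanishes at all $v_i$ and $2v_i$. Then $b^\top v_i=-3\alpha/2$. Summing over $i$ gives $\alpha=0$, and then $b=0$ and $A=0$. Interpolation on this fixed pattern is therefore stable, and $|x_{k+1}-x^*|\le Cr_k^2$.

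Taking $K=10C$ closes the induction. The numbers $a_k=-\log(Kr_k)$ satisfy
$$a_{k+1}=a_k+a_{k-1}\ \text{ (three values)},\qquad a_{k+1}=2a_k\ \text{ (six values)}.\tag{1}$$
They grow like $\varphi^k$ with three values per step. With the periodic budget, $a_{k+T}=F_{T+2}a_k$ at every six-value step $k$. ∎

**Lemma A.2.** *Let $(\tau_0,\tau_1,\tau_2)=(2,\sqrt3,\tau)$. Algorithm 2 attains every target order $t\in(3/2,\tau_L)$.*

*Proof.* Put $\bar c_0=2/t$, $\bar c_1=3/t^2$, and $\bar c_2=(t+3)/t^3$. These numbers decrease, and $\bar c_L>1$. Hence $c_i=\bar c_i/\bar c_L$ satisfies $c_0\ge\dots\ge c_L=1$ and
$$tc_i<2\quad(0\le i\le L),\qquad tc_i<1/t+c_{i-1}\quad(1\le i\le L).\tag{2}$$
Number the steps from a sufficiently large index. We maintain three statements before step $k$:

- (I1) $\|H_{k-1}-H^*\|\le\mu/2$, and the basis is $H_{k-1}$-orthonormal.
- (I2) $|s_u^\top(H_{k-1}-H^*)s_v|\le Kr_{k-1}$ for every pair skipped at step $k$.
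- (I3) $x_k-x^*=\sum_uy_us_u$ with $|y_u|\le r_k^{c_{\ell(u)}}$.

By (I1), $S$ and $S^{-1}$ are bounded, so $|x_k-x^*|\le Cr_k$. Put $\Delta_{uv}=s_u^\top(H_k-H^*)s_v$. On measured pairs, $|\Delta_{uv}|\le Cr_k$. On skipped pairs, $H_k$ agrees with $H_{k-1}$, so $|\Delta_{uv}|\le Kr_{k-1}$. Thus $\|H_k-H^*\|\le\mu/2$, the step is well defined, and (I1) persists.

Each new basis vector $s'_u$ is a combination, with bounded coefficients, of vectors $s_w$ with $\ell(w)\ge\ell(u)$. A pair skipped at step $k+1$ has $\ell(u)+\ell(v)>L$ in the old labels. Its entry $s_u'^\top(H_k-H^*)s'_v$ therefore involves only measured entries of $\Delta$, and is at most $Cr_k$ in absolute value. This $C$ does not depend on $K$, so (I2) persists with $K=C$.

Finally, the update satisfies
$$H_k(x_{k+1}-x^*)=(H_k-H^*)(x_k-x^*)+O(r_k^2).$$
Let $i=L-\ell(u)$ be the new label of $u$. Skipped pairs $(u,v)$ have $\ell(v)\le i-1$. Hence
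$$|s_u^\top H_k(x_{k+1}-x^*)|\le Cr_k^2+CKr_{k-1}r_k^{c_{i-1}},$$
where the last term is absent if $i=0$. This bound decreases as $\ell(u)$ increases, so it also holds for the new coordinate $y'_u=s_u'^\top H_k(x_{k+1}-x^*)$. By (2), it is at most $r_{k+1}^{c_i}$ for large $k$. This proves (I3). ∎

### A.2 A random objective

Fix a method. After scaling the objective, assume $\mu<1<C_1$. Choose a large $k_0$, and renumber the steps so that the first is $k_0+3$. Put $X_k=\emptyset$ for earlier $k$. From now on, $r_k\le1$ denotes deterministic radii with $r_{k+1}\le r_k/10$, specified in Section A.4.

Let $\mathcal P$ be the $N$-dimensional space of polynomials of degree at most two, with the Euclidean norm on coefficients. Fix a smooth function $\chi$ equal to $1$ on $|y|\le1/2$ and to $0$ on $|y|\ge1$. Let $P_k$, for $k\ge k_0$, be uniform in the unit ball of $\mathcal P$, independently of each other and of the seed.

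Starting from $f_{k_0-1}(x)=|x|^2/2$ and $z_{k_0-1}=0$, define
$$h_k[P](x)=k^{-2}r_k^3\,(\chi P)\!\left(\frac{x-z_{k-1}}{r_k}\right),\qquad f_k=f_{k-1}+h_k[P_k],\qquad z_k=\arg\min f_k.$$
The derivatives of $h_k[P_k]$ of order $i\le3$ are bounded by $Ck^{-2}r_k^{3-i}$. For large $k_0$, all the $f_k$ and their limit $f$ therefore satisfy Assumptions 1, and
$$|z_k-z_{k-1}|\le r_k^2/10.\tag{3}$$

Let $B_k$ be the closed ball of radius $r_k$ about $z_{k-1}$, and let $\frac12B_k$ be the concentric ball of half the radius. By (3), $B_{k+1}\subset\frac12B_k$. Consequently $x^*\in B_k$, and $f=f_{k-1}$ outside $B_k$. Moreover, $f_k$ is a quadratic polynomial on $\frac12B_k$, which contains $z_k$ in its interior. Call its Hessian there $M_k$.

**The simulated run.** We answer step $k$ with the values of $f_{k-1}$. Our goal is to show that, with probability at least $1/2$,
$$|y-z_k|\ge2r_{k+1}\quad\text{for all }k\ge k_0+2\text{ and }y\in X_{k+1}\cup\{x_{k+1}\}.\tag{4}$$
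On this event, the simulated run is the true run on $f$, and $|x_k-x^*|\ge r_k$ at every step. The law of $f$ does not depend on the seed. By Fubini's theorem, some fixed $f$ then forces these errors with probability at least $1/2$.

**Undetected perturbations.** In the simulated run, $X_k$ depends only on the seed and on $P_i$ for $i\le k-2$. So does the subspace
$$W_k=\{P\in\mathcal P:\ h_{k-1}[P]=0\text{ on }X_k\}.$$
Call a quantity *known at time $k$* if it is a measurable function of the seed, the $P_i$ with $i\le k-2$, and the projection of $P_{k-1}$ onto $W_k^\perp$. In particular, $X_{k+1}$ and $x_{k+1}$ are known at time $k$.

For $k\ge k_0+1$, define the centered, possibly degenerate ellipsoid
$$E_k=\{M_{k-1}^{-1}\nabla h_{k-1}[P](z_{k-1}):\ P\in W_k,\ |P|\le1\},\qquad \delta_k=\max_{e\in E_k}|e|.$$
It consists of the first-order displacements of $z_{k-1}$ that leave all answers through step $k$ unchanged.

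We write $a\gtrsim b$ for $a\ge k^{-C}b$. An event at step $k$ is *likely* if its probability is at least $1-Ck^{-2}$. These constants do not depend on $k_0$.

### A.3 Bounds on undetected displacements

**Lemma A.3.** *If an affine function $\lambda:\mathbb R^d\to\mathbb R$ is known at time $k$, then it is likely that*
$$|\lambda(z_k)|\gtrsim r_k^2|\nabla\lambda|+\max_{e\in E_k}|\nabla\lambda\cdot e|.$$

*Proof.* Fix the seed and the $P_i$ with $i\le k-2$. Let $P$ belong to an orthonormal basis of $W_k$. Move $P_{k-1}$ at unit speed along a chord of the unit ball parallel to $P$, with parameter $s$. The function $\lambda$ stays fixed, and the coefficients of $f_{k-1}$ on $\frac12B_{k-1}$ are affine in $s$.

By Cramer's rule, $\psi(s)=\lambda(z_{k-1})$ is a ratio of polynomials of degree at most $d$. Differentiating $\nabla f_{k-1}(z_{k-1})=0$ gives
$$\psi'(s)=-\nabla\lambda\cdot M_{k-1}^{-1}\nabla h_{k-1}[P](z_{k-1}).$$
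Unless $\psi\equiv0$, the function $\psi'/\psi$ is a sum of at most $2d$ terms $\pm1/(s-\zeta)$ with $\zeta\in\mathbb C$. In either case, $|\psi'|\le k^2|\psi|$ outside a set of length at most $8d^2k^{-2}$. By Fubini's theorem and a union bound over the basis, it is likely that
$$|\lambda(z_{k-1})|\gtrsim\max_{e\in E_k}|\nabla\lambda\cdot e|.$$

Next fix $P_{k-1}$ as well, and apply the same argument to $\lambda(z_k)$ as $P_k$ moves along each linear monomial. The derivatives are the coordinates of $-k^{-2}r_k^2M_k^{-1}\nabla\lambda$. So it is likely that $|\lambda(z_k)|\gtrsim r_k^2|\nabla\lambda|$. By (3),
$$|\lambda(z_{k-1})|\le|\lambda(z_k)|+r_k^2|\nabla\lambda|.$$
Combining these three inequalities proves the lemma. ∎

**Lemma A.4.** *Let $Q\in\mathcal P$ be nonconstant and vanish on $X_k$. Put $A=\nabla^2Q$ and $g=\nabla Q(z_{k-1})$. Then*
$$\frac{ck^{-2}r_{k-1}}{\|A\|+|g|/r_{k-1}}\,M_{k-1}^{-1}g\in E_k.$$

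*Proof.* Put $P(y)=Q(z_{k-2}+r_{k-1}y)$. If $X_k$ misses $B_{k-1}$, subtract the constant $P(0)$. In both cases $P\in W_k$, and $P$ vanishes somewhere in the unit ball. Hence $|P|\le C(r_{k-1}^2\|A\|+r_{k-1}|g|)$. Also,
$$\nabla h_{k-1}[P](z_{k-1})=(k-1)^{-2}r_{k-1}^3\,g.$$
Dividing by the bound on $|P|$ gives the claim. ∎

The next lemma uses a standard maximal-rank argument, as in Flanders [16].

**Lemma A.5.** *Let $\mathcal B$ be a space of symmetric matrices with $\dim\mathcal B>m(m+1)/2$. Then $\dim(\mathcal Bv)\ge m+1$ for some vector $v$.*

*Proof.* Let $n=\max_v\dim(\mathcal Bv)$. A generic $v$ attains this maximum and satisfies $v^\top A_0v\ne0$ for some $A_0\in\mathcal B$. Let $A_1v,\dots,A_nv$ be a basis of $U=\mathcal Bv$.

Suppose that $A\in\mathcal B$ and $Av=0$. For every $w$ and every $s\ne0$, the vectors $A_1(v+sw),\dots,A_n(v+sw)$ and $Aw=A(v+sw)/s$ are dependent. Letting $s\to0$ gives $Aw\in U$. By symmetry, the range of $A$ lies in $U\cap v^\perp$, which has dimension $n-1$. Such matrices form a space of dimension at most $n(n-1)/2$. Therefore $\dim\mathcal B\le n+n(n-1)/2$, which forces $n>m$. ∎

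**Lemma A.6.** *If $j>m(m+1)/2+d$, then it is likely that $E_k$ contains a centered $(m+1)$-dimensional ball of radius $\gtrsim r_{k-1}^3$.*

*Proof.* Fix the seed and the $P_i$ with $i\le k-2$. Let $\mathcal B$ consist of the Hessians of the quadratics that vanish on $X_k$ and are stationary at $z_{k-2}$. If $X_k\neq\emptyset$, such a quadratic is determined by its Hessian, so $\dim\mathcal B\ge j-d$. If $X_k=\emptyset$, then $\mathcal B$ contains all symmetric matrices. Choose orthonormal $A_1,\dots,A_J\in\mathcal B$ with $J=m(m+1)/2+1$.

Let $b$ be the vector of linear coefficients of $P_{k-1}$, and fix its other coefficients. This fixes $M_{k-1}$, and
$$v:=z_{k-1}-z_{k-2}=-(k-1)^{-2}r_{k-1}^2M_{k-1}^{-1}b.$$
Consider the matrix $R(b)$ with columns $A_iM_{k-1}^{-1}b$. By Lemma A.5 and compactness of the set of orthonormal $J$-tuples, some minor of order $m+1$ has supremum norm at least $c$ on $|b|\le1$.

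We use the Remez inequality of Brudnyi and Ganzburg [17]: a nonzero polynomial $p$ of degree at most $n$ on a ball $B\subset\mathbb R^d$ satisfies
$$\operatorname{vol}\{x\in B:\ |p(x)|\le\eta\sup\nolimits_B|p|\}\le4d\,\eta^{1/n}\operatorname{vol}B.$$
Take $n=m+1$ and $\eta=k^{-2(m+1)}$, and integrate over the other coefficients. It is then likely that the minor has absolute value $\gtrsim1$. Since $\|R(b)\|\le C$, the $(m+1)$-st singular value of $R(b)$ is $\gtrsim1$.

Thus $\{Av:A\in\mathcal B,\ \|A\|\le1\}$ contains a centered $(m+1)$-dimensional ball of radius $\gtrsim r_{k-1}^2$. Apply Lemma A.4 with $g=Av$. Its denominator is at most $2$, by (3). ∎

### A.4 Proof of Propositions 1 and 2

The claimed orders are approached or attained by Lemmas A.1 and A.2, with the evaluation counts of Section 4.2. It remains to rule out higher orders.

For Proposition 1, take $r_k=\exp(-t^k)$, where $t<3$ is any number above the claimed bound. Put $\nu_k=r_k^2+\delta_k$. Apply Lemma A.3 to the coordinates of $z\mapsto z-y$, for each $y\in X_{k+1}\cup\{x_{k+1}\}$. It is likely that
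$$|y-z_k|\gtrsim\nu_k\quad\text{for all these }y.\tag{5}$$

We now bound $\nu_k$ from below for $k\ge k_0+2$. We use a bounded number of likely events at each step. For large $k_0$, they all hold together with probability at least $1/2$, and we work on that event.

If $X_k$ lies in an affine hyperplane, Lemma A.4 with $A=0$ gives
$$\delta_k\gtrsim r_{k-1}^2.\tag{6}$$
This is stronger than every bound needed below.

Otherwise, the quadratics vanishing on $X_k$ are determined by their Hessians. These Hessians form a space $\mathcal A_k$ of dimension at least $j$. Suppose $j\ge1$, and choose such quadratics whose Hessians form an orthonormal basis of $\mathcal A_k$. Their partial derivatives are affine functions known at time $k-1$. Applying Lemma A.3 at time $k-1$, followed by Lemma A.4, gives
$$\delta_k\gtrsim r_{k-1}\min\{r_{k-1},\ r_{k-1}^2+\omega_k\},\qquad \omega_k=\max\{|Ae|:A\in\mathcal A_k,\ \|A\|=1,\ e\in E_{k-1}\}.\tag{7}$$

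To bound $\omega_k$, let $U\subset\mathbb R^d$ be a subspace of codimension $n$, and suppose $j>n(n+1)/2$. Then some $A\in\mathcal A_k$ with $\|A\|=1$ vanishes as a bilinear form on $U^\perp\times U^\perp$. By symmetry, its restriction to $U$ has squared Frobenius norm at least $1/2$. Hence
$$|Ae|\ge(2d)^{-1/2}\quad\text{for some unit vector }e\in U.\tag{8}$$

We now treat the four cases.

**(a)** We always have $\nu_k\ge r_k^2$. Here $t>2$.

**(b)** If $j\ge1$, then (7) gives $\nu_k\gtrsim r_{k-1}^3$. Here $t^2>3$.

**(c)** By Lemma A.6, $E_{k-1}$ contains a centered ball of radius $\gtrsim r_{k-2}^3$ in a subspace of codimension $d-m-1\le m$. Then (8) gives $\omega_k\gtrsim r_{k-2}^3$. Since $t<3$, (7) gives $\nu_k\gtrsim r_{k-1}r_{k-2}^3$. Here $t^3>t+3$.

**(d)** If $q\le2d$, then $j>d(d-1)/2$. Apply (8) to a line containing a longest vector of $E_{k-1}$. This gives $\omega_k\gtrsim\delta_{k-1}$, and so
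$$\nu_k\gtrsim r_{k-1}\min\{r_{k-1},\nu_{k-1}\}.$$
Thus $\nu_{k-1}\ge r_k$ implies $\nu_k\gtrsim r_{k-1}r_k$. Since $t^2>t+1$, this in turn implies $\nu_k\ge r_{k+1}$ when $k_0$ is large. The induction starts at $k=k_0+2$, where $X_k=\emptyset$ and (6) applies. Hence $\nu_k\gtrsim r_{k-1}r_k$ for all $k\ge k_0+2$.

In each case, the stated inequality for $t$ gives
$$\nu_k/r_{k+1}\gtrsim\exp(\gamma t^k)$$
for some $\gamma>0$ depending only on $t$. For large $k_0$, this outweighs the polynomial factor in (5) and proves (4). No method therefore attains an order above $t$. Letting $t$ decrease to the claimed bound proves Proposition 1.

For Proposition 2, let $(a_k)$ be a positive increasing solution of (1) for the periodic budget. Take $k_0+2$ to be a multiple of $T$, so that renumbering preserves the schedule. Fix $\eta>0$ and put
$$r_k=\exp\bigl(-(1+\eta)^ka_k\bigr).$$
At a six-value step, $\nu_k\ge r_k^2$ and $r_{k+1}=(r_k^2)^{1+\eta}$. At a three-value step, the argument of (d) gives $\nu_k\gtrsim r_{k-1}r_k$ whenever $\nu_{k-1}\ge r_k$, while $r_{k+1}\le(r_{k-1}r_k)^{1+\eta}$. The same induction proves (4). Hence no method attains an order above $(1+\eta)F_{T+2}^{1/T}$. Letting $\eta\to0$ completes the proof. ∎
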